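\documentclass{article}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sF}{\mathcal F}
\newcommand{\sK}{\mathcal K}
\newcommand{\sS}{\mathcal S}
\newcommand{\sT}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Prob}{\mathbb P}

\newtheorem{thm}{Theorem}
\newtheorem{mres}{Main Result}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}

\begin{document}

\title{Optimal Stopping without the Markov Property: When Randomized Threshold Strategies Suffice, and What They Lose Otherwise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Henderson, Hobson and Zeng showed that mixtures of threshold strategies suffice for stopping a regular diffusion whenever the objective depends only on the stopped law. We consider an arbitrary continuous real-valued adapted process with a fixed starting point. The stopped law may be weighted by any non-negative progressive process which is integrable at first passage times, for example a path-dependent discount factor. We prove that mixtures of threshold strategies suffice for all objectives of this type if and only if two explicit expected-reward problems have value one. The same two problems measure the failure in all other cases. If $\kappa$ is the larger of their values, and $\rho$ is the worst-case factor lost by using thresholds, then $\frac14(\kappa-1)\le\rho-1\le4(\kappa-1)$. Over this class of processes and weights we find the best possible bound on each of $\rho$ and $\kappa$ in terms of the other.
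\end{abstract}

\begin{center}
\line(1,0){440}
\end{center}

\section{Introduction and main results}

Let $Y$ be a continuous real-valued adapted process with $Y_0=y$, and let $D$ be a non-negative weight process with $D_0=1$. The main examples are $D\equiv1$ and discount factors. We record the outcome of a stopping time $\tau$ as the measure
\[
\mu_\tau(\Gamma)=\E[D_\tau;\,Y_\tau\in\Gamma,\ \tau<\infty],
\]
which is the law of $Y_\tau$ if $D\equiv1$ and $\tau$ is finite. An objective $V$ is \emph{law invariant} if $V(\tau)=H(\mu_\tau)$ for some real-valued map $H$. Write $\sT$ for the class of all stopping times, $\sT_T$ for the threshold rules (first exits from intervals), and $\sT_R$ for the rules which draw their thresholds by an independent lottery at time zero. Put $V_*(\sS)=\sup_{\tau\in\sS}V(\tau)$.

Henderson, Hobson and Zeng \cite[Theorem 1]{HHZ} proved that $V_*(\sT_R)=V_*(\sT)$ for every law invariant $V$ when $Y$ is a regular time-homogeneous diffusion and $D\equiv1$. We determine exactly which pairs $(Y,D)$ have this property, and by how much it fails for the others. No Markov or semimartingale property is assumed. Our standing assumptions are that an independent lottery is available and that $D$ is integrable at each first passage time of $Y$.

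In Section~\ref{sec:spec} we construct two explicit rewards $\psi$ and $\phi$ from the first passage times of $Y$ and the weights at those times. Let $v(f)=\sup_{\tau\in\sT}\int f\,d\mu_\tau$ be the classical value of a reward $f$, and set
\[
\kappa=\max\{v(\psi),v(\phi)\}\in[1,\infty].
\]

\begin{mres}[See Theorem~\ref{thm:iff} below]
Under the standing assumptions, $V_*(\sT_R)=V_*(\sT)$ for every law invariant $V$ if and only if $\kappa=1$.
\end{mres}

The criterion holds for continuous strong Markov processes with a state-dependent discount rate, and this case contains \cite[Theorem 1]{HHZ}. It also holds for some processes which are not local martingales in any scale. On the other hand, for Brownian motion with drift and a deterministic, right-continuous, non-increasing discount function, it holds only if discounting is exponential. These examples are in Section~\ref{sec:ex}.

When thresholds do not suffice we want to know what they lose. Let $\rho\in[1,\infty]$ be the smallest factor such that, for every non-negative Borel reward, the classical value is at most $\rho$ times the value over threshold rules.

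\begin{mres}[See Theorem~\ref{thm:loss} and Proposition~\ref{prop:sharp} below]
Under the standing assumptions,
\begin{equation}\label{eq:bounds}
\kappa\le\rho\min\{2,\,2\rho-1\},\qquad
\rho\le\frac{\kappa}{\max\{\frac12,\,2-\kappa\}}.
\end{equation}
The first bound is attained for every finite value of $\rho$, and the second for every finite value of $\kappa$, by suitable pairs $(Y,D)$. If $\rho$ is finite, it is also the smallest $R\ge1$ such that each $\mu_\tau/R$ is the outcome of a randomized threshold rule.
\end{mres}

\begin{cor}\label{cor:lip}
Under the standing assumptions, $\frac14(\kappa-1)\le\rho-1\le4(\kappa-1)$. If in addition $D\le1$, $\kappa<\infty$ and $H$ is $L$-Lipschitz in the total variation norm, then
\[
V_*(\sT)\le V_*(\sT_R)+2L\,\frac{\kappa-1}{\kappa}.
\]
\end{cor}

The closest earlier results concern Markov processes. The proof in \cite{HHZ} extends an embedding of Hall \cite{Hall}. Mixtures of hitting distributions were studied by Mokobodzki \cite{Mok} and Heath \cite{Heath}. Fitzsimmons \cite{Fitz} showed that for a right Markov process, started from a law with $\sigma$-finite potential, every stopped law comes from a randomized hitting time. See Ob{\l}\'oj \cite{Obloj} for a survey of embeddings, and Sokolov \cite{Sokolov} for a recent reduction to Markovian stopping intensities. In view of this work we claim no novelty for the Markov case. What is new here is the necessary and sufficient condition, and the sharp estimates for processes which fail it.

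In the converse direction, Arbib \cite{Arbib} and Chacon and Jamison \cite{CJ} study how far a process is determined by its hitting characteristics, and Irle \cite{Irle} characterizes the reductions of a filtration which preserve the values of stopping problems. Our functions $\psi$ and $\phi$ are non-Markov analogues of the two Martin boundary functions of a diffusion. Their use in optimal stopping is familiar from Salminen \cite{Salminen}, Beibel and Lerche \cite{BL}, and Dayanik and Karatzas \cite{DK}.

\section{Problem specification and the two test rewards}\label{sec:spec}

Fix a filtered probability space $(\Omega,\sF,\F,\Prob)$. The process $Y$ is adapted, has continuous real-valued paths and starts at the constant $y$. The process $D$ is progressively measurable with values in $[0,\infty)$, and $D_0=1$. Stopping times may be infinite, and we set $D_\infty=0$. We write $\mu(f)=\int f\,d\mu$, and $|\mu|$ for total mass.

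Let $T_c=\inf\{t\ge0:Y_t=c\}$, with $T_{\pm\infty}=\infty$. The class $\sT_T$ consists of the times $\tau_{a,b}=T_a\wedge T_b$ with $-\infty\le a\le y\le b\le\infty$. It contains every $T_c$. Put $\chi_{a,b}=\mu_{\tau_{a,b}}$. The following are the standing assumptions.

\begin{ass}\label{ass:U}
There is an $\sF_0$-measurable uniform random variable $U$ which is independent of $(Y,D)$.
\end{ass}

\begin{ass}\label{ass:h}
For every $c\in\R$, the number $h(c)=\E[D_{T_c}]$ is finite.
\end{ass}

Assumption~\ref{ass:h} is automatic for bounded $D$. The class $\sT_R$ consists of the times $\tau_{A,B}$, where $(A,B)$ is a Borel function of $U$. Let $Q(\sS)=\{\mu_\tau:\tau\in\sS\}$. Since $\chi_{-\infty,\infty}=0$,
\begin{equation}\label{eq:QR}
Q(\sT_R)=\Big\{\int\chi_{a,b}\,\zeta(da,db):\ \zeta\ge0,\ |\zeta|\le1\Big\}.
\end{equation}
For Borel $f:\R\to[0,\infty]$ let $v(f)=\sup_{\tau\in\sT}\mu_\tau(f)$ and $v_T(f)=\sup_{a,b}\chi_{a,b}(f)$. Then $\rho$ is the least $R\in[1,\infty)$ such that $v(f)\le Rv_T(f)$ for all such $f$, and $\rho=\infty$ if there is none. By monotone convergence it is enough to consider bounded $f$.

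There is no natural scale in this generality. Instead we normalize by $h$. Let
\[
J=\{c:h(c)>0\},\qquad J_-=J\cap(-\infty,y),\qquad J_+=J\cap(y,\infty).
\]
For $c\in J$ put $W_c=D_{T_c}/h(c)$, so that $\E[W_c]=1$. For distinct $c,z\in J$ put
\[
p(c,z)=\E[W_c;\,T_c<T_z].
\]
The maps $(c,\omega)\mapsto T_c$ and $(c,\omega)\mapsto D_{T_c}$ are jointly measurable, so $h$ and $p$ are Borel. If $\mu$ is carried by $J$, write $\hat\mu=h^{-1}\mu$. For a function $f$ write $\hat f=hf$ on $J$. Then $\mu(f)=\hat\mu(\hat f)$. Every threshold outcome is carried by $J$, and
\begin{equation}\label{eq:chi}
\hat\mu_{T_c}=\delta_c\quad(c\in J),\qquad
\hat\chi_{a,b}=p(a,b)\delta_a+p(b,a)\delta_b\quad(a\in J_-,\ b\in J_+).
\end{equation}
Every other $\hat\chi_{a,b}$ is at most $\delta_c$ for some $c\in J$.

For distinct $c,z\in J$ define
\[
k(c,z)=\min\Big\{1,\ \frac{1-p(z,c)}{p(c,z)}\Big\},\qquad k(z,z)=1,
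\]
where $0/0=0$ and $x/0=\infty$ for $x>0$. Thus, for $c\ne z$,
\begin{equation}\label{eq:k}
k(c,z)p(c,z)+p(z,c)\le1,\quad\text{with equality if }k(c,z)<1.
\end{equation}
Let $K_z(c)=k(c,z)/h(c)$ for $c\in J$, and $K_z=\infty$ off $J$. Choose a non-decreasing sequence $r_n$ and a non-increasing sequence $l_n$ in $J$, with $l_n\le y\le r_n$, such that each point of $J$ lies in some $[l_n,r_n]$. The test rewards are
\[
\psi=\liminf_n K_{r_n},\qquad \phi=\liminf_n K_{l_n}.
\]
All results hold for any choice of the two sequences.

If $y\le c<z$ are in $J$, continuity of paths gives $p(c,z)=1$ and $p(z,c)=0$, so $k(c,z)=1$. The same is true if $z<c\le y$. Hence $\hat\psi$ and $\hat\phi$ take values in $[0,1]$, and
\begin{equation}\label{eq:one}
\hat\psi=1\text{ on }J_+\cup\{y\},\qquad \hat\phi=1\text{ on }J_-\cup\{y\}.
\end{equation}
Stopping at once shows that $\kappa\ge1$.

\section{Characterizing the outcomes of mixed threshold rules}

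The first lemma describes $Q(\sT_R)$ for every pair $(Y,D)$. It is a separation argument in the style of Strassen \cite{Strassen}. Some care is needed because $\chi_{a,b}$ need not be continuous in $(a,b)$.

\begin{lem}\label{lem:dual}
A measure $\mu$ belongs to $Q(\sT_R)$ if and only if $\mu(f)\le v_T(f)$ for every Borel $f\ge0$.
\end{lem}

\begin{proof}
Necessity follows from \eqref{eq:QR}. Suppose that the inequalities hold. The rewards $1_{\R\setminus J}$ and $1_J/h$ show that $\mu$ is carried by $J$ and that $\nu=\hat\mu$ has mass at most $2$. Put $S(a,b)=p(a,b)+p(b,a)-1$. It suffices to find a finite measure $\eta$ on $J_-\times J_+$ with
\begin{equation}\label{eq:goal}
\int\hat\chi_{a,b}\,d\eta\le\nu,\qquad \int S\,d\eta\ge|\nu|-1.
\end{equation}
Indeed, the remainder $\nu_0=\nu-\int\hat\chi_{a,b}\,d\eta$ then satisfies $|\eta|+|\nu_0|=|\nu|-\int S\,d\eta\le1$. We obtain $\mu$ by mixing the rules $\tau_{a,b}$ according to $\eta$ and the rules $T_c$ according to $\nu_0$.

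\emph{Step 1: compact sets of levels.}
The function $(c,\omega)\mapsto(W_c,e^{-T_c})$ is measurable for the product of the Borel sets of $J$ with some countably generated $\sigma$-field $\mathcal G\subset\sF$. It therefore defines a Borel map from $J$ into the separable space $L^1(\mathcal G)^2$. By Lusin's theorem this map is continuous on each of an increasing sequence of compact sets $C_n\subset J$ with $\nu(J\setminus C_n)\to0$. We may arrange that $y$ is an isolated point of every $C_n$. Then
\[
B_n=(C_n\cap J_-)\times(C_n\cap J_+)
\]
is compact. The functions $p(a,b)$ and $p(b,a)$ are continuous on $B_n$, because $T_a\ne T_b$ wherever $W_a$ or $W_b$ is positive.

\emph{Step 2: separation.}
Let $\sK_n$ be the set of measures $\nu'+\int\hat\chi_{a,b}\,d\eta'$, where $\nu'$ is a measure on $C_n$, $\eta'$ is a measure on $B_n$, and $|\nu'|+|\eta'|\le1$. This set is convex and weakly compact. If it does not contain $\nu|_{C_n}$, there is a continuous $g$ on $C_n$ with
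\[
\int_{C_n}g\,d\nu>m:=\max_{\lambda\in\sK_n}\lambda(g)\ge0.
\]
Let $f=g^+/h$ on $C_n$ and $f=0$ elsewhere. A threshold rule which charges two points where $f>0$ earns $\hat\chi_{a,b}(g)\le m$. Any other threshold rule earns at most $\max g^+\le m$. So $v_T(f)\le m<\mu(f)$, a contradiction. Hence there are measures $\eta_n$ on $B_n$ with
\[
|\eta_n|\le1,\qquad \int\hat\chi_{a,b}\,d\eta_n\le\nu,\qquad \int S\,d\eta_n\ge\nu(C_n)-1.
\]

\emph{Step 3: passage to the limit.}
Pass to a subsequence along which $\eta_n|_{B_j}$ converges weakly on $B_j$, to $\eta^j$ say, for every $j$. Then $\eta^j\le\eta^{j+1}$, $|\eta^j|\le1$ and $\int\hat\chi_{a,b}\,d\eta^j\le\nu$. For $(a,b)\notin B_j$ we have
\[
S(a,b)\le\min\{p(a,b),p(b,a)\}\le\hat\chi_{a,b}(J\setminus C_j).
\]
Thus the complement of $B_j$ contributes at most $\nu(J\setminus C_j)$ to $\int S\,d\eta_n$. It follows that
\[
\int S\,d\eta^j\ge|\nu|-1-\nu(J\setminus C_j).
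\]
The increasing limit $\eta$ of the $\eta^j$ satisfies \eqref{eq:goal}.
\end{proof}

The second lemma constructs a lottery explicitly from two inequalities. It adapts the product construction of Hall \cite{Hall} and its extension in \cite[Lemma 1]{HHZ}.

\begin{lem}\label{lem:hall}
Let $\theta=\frac12$, or let $\theta\in(0,1]$ be such that $\chi_{a,b}(\psi)\ge\theta$ and $\chi_{a,b}(\phi)\ge\theta$ for all $(a,b)\in J_-\times J_+$. If $\mu$ is a measure with $\mu(\psi)\le1$ and $\mu(\phi)\le1$, then $\theta\mu\in Q(\sT_R)$.
\end{lem}

\begin{proof}
Since $\psi=\infty$ off $J$, the measure $\mu$ is carried by $J$. Let $\nu=\hat\mu$. By \eqref{eq:one}, $|\nu|\le\nu(\hat\psi+\hat\phi)\le2$. If $\theta=\frac12$, mix the rules $T_c$ according to $\nu/2$.

In the other case put $u=1-\hat\psi$ and $w=1-\hat\phi$. Let $A_-=\{u>0\}\subset J_-$ and $A_+=\{w>0\}\subset J_+$. By symmetry we may assume $\nu(u)\le\nu(w)$. For $(a,b)\in A_-\times A_+$ define $d(a,b)=u(a)+w(b)-u(a)w(b)>0$ and
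\begin{equation}\label{eq:hall}
e_{a,b}=\frac{w(b)\delta_a+u(a)\delta_b}{d(a,b)},\qquad
\eta(da,db)=\frac{d(a,b)}{\nu(w)}\,\nu(da)\,\nu(db).
\end{equation}
If $\nu(w)=0$, take $\eta=0$ instead; in that case $\nu(A_-)=0$. Direct calculation gives $e_{a,b}(\hat\psi)=e_{a,b}(\hat\phi)=1$ and, when $\nu(w)>0$,
\[
\int e_{a,b}\,d\eta=\nu|_{A_-}+\frac{\nu(u)}{\nu(w)}\,\nu|_{A_+}.
\]
So $\nu_0=\nu-\int e_{a,b}\,d\eta$ is a non-negative measure carried by $\{\hat\psi=1\}$. Integrating $\hat\psi$ gives
\[
|\eta|+|\nu_0|=\nu(\hat\psi)\le1.
\]

It remains to produce $\theta e_{a,b}$ from threshold rules. The measure $\hat\chi_{a,b}$ is non-zero by hypothesis. Let $\lambda$ be the largest number with $\lambda\hat\chi_{a,b}\le\theta e_{a,b}$. Then
\[
\theta e_{a,b}=\lambda\hat\chi_{a,b}+\lambda'\delta_c,\qquad \lambda'\ge0,\quad c\in\{a,b\},
\]
where $\lambda$, $\lambda'$ and $c$ can be taken to be Borel functions of $(a,b)$. Integrate $\hat\psi$ if $c=b$, and $\hat\phi$ if $c=a$. In both cases $\theta\ge\lambda\theta+\lambda'$, so $\lambda+\lambda'\le1$. Therefore
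\[
\theta\nu=\theta\nu_0+\int\theta e_{a,b}\,d\eta
\]
is a mixture of the measures in \eqref{eq:chi} with total coefficient at most one.
\end{proof}

\section{Sufficiency of mixed threshold rules, and the loss when it fails}

The link between $\kappa$ and $\rho$ is that all two-sided threshold rules earn nearly the same amount from a test reward if either number is near one. Both halves of the next lemma come from exchanging two stopping times on part of the sample space.

\begin{lem}\label{lem:key}
For $(a,b)\in J_-\times J_+$ and $f\in\{\psi,\phi\}$,
\[
2-\kappa\le\chi_{a,b}(f)\le2\rho-1.
\]
\end{lem}

\begin{proof}
By symmetry take $f=\psi$. Below, $z$ denotes a term $r_n\ge b$. Note that $T_b\le T_z$.

\emph{Lower bound.}
Let $\sigma$ be $T_a$ or $T_a\wedge T_z$. In either case $\sigma\wedge T_b=\tau_{a,b}$. The unordered pairs $\{\sigma\wedge T_b,\sigma\vee T_b\}$ and $\{\sigma,T_b\}$ coincide, so
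\[
\chi_{a,b}+\mu_{\sigma\vee T_b}=\mu_\sigma+\mu_{T_b}.
\]
Since $\mu_{T_b}(\psi)=1$ and $\mu_{\sigma\vee T_b}(\psi)\le\kappa$, we get
\[
\chi_{a,b}(\psi)\ge\mu_\sigma(\psi)+1-\kappa.
\]
If $\hat\psi(a)=1$, choose $\sigma=T_a$, for which $\mu_\sigma(\psi)=1$. If $\hat\psi(a)<1$, let $z$ run through a subsequence with $k(a,z)<1$ and $k(a,z)\to\hat\psi(a)$. For $\sigma=T_a\wedge T_z$, equality in \eqref{eq:k} gives
\[
\mu_\sigma(\psi)=\hat\psi(a)p(a,z)+p(z,a)=1+\big(\hat\psi(a)-k(a,z)\big)p(a,z)\longrightarrow1.
\]

\emph{Upper bound.}
We may assume $\rho<\infty$. For any $c\in J$,
\begin{equation}\label{eq:two}
v_T\big(K_z1_{\{c,z\}}\big)\le1.
\end{equation}
Indeed, a threshold rule which charges only one of the two points earns at most one, and \eqref{eq:k} covers a rule which charges two.

Let $\sigma_a$ equal $T_a$ on $\{T_a<T_b\}$ and $T_z$ elsewhere. Let $\sigma_b$ equal $T_b$ on $\{T_b<T_a\}$ and $T_z$ elsewhere. These are stopping times, because both events are known at time $\tau_{a,b}\le T_z$. On every path $\{\sigma_a,\sigma_b\}=\{\tau_{a,b},T_z\}$, and so
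\[
\chi_{a,b}+\mu_{T_z}=\mu_{\sigma_a}+\mu_{\sigma_b}.
\]
The two measures on the right are carried by $\{a,z\}$ and $\{b,z\}$ respectively. By \eqref{eq:two} and the definition of $\rho$, each integrates $K_z$ to at most $\rho$. Also $\mu_{T_z}(K_z)=1$. Hence
\[
k(a,z)p(a,b)+p(b,a)=\chi_{a,b}(K_z)\le2\rho-1.
\]
Now take the lower limit along $z=r_n$.
\end{proof}

\begin{thm}\label{thm:loss}
Suppose Assumptions~\ref{ass:U} and~\ref{ass:h} hold. Then the inequalities \eqref{eq:bounds} hold. Moreover, for $R\in[1,\infty)$, we have $\mu_\tau/R\in Q(\sT_R)$ for every $\tau\in\sT$ if and only if $R\ge\rho$.
\end{thm}

\begin{proof}
The last assertion is Lemma~\ref{lem:dual} applied to each $\mu_\tau/R$.

For the first inequality, suppose $\rho<\infty$ and let $f\in\{\psi,\phi\}$. If $(a,b)\in J_-\times J_+$, then $\chi_{a,b}(f)\le\min\{2,2\rho-1\}$, by $\hat f\le1$ and Lemma~\ref{lem:key}. All other threshold rules earn at most one. Therefore
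\[
v(f)\le\rho\,v_T(f)\le\rho\min\{2,2\rho-1\}.
\]

For the second inequality, suppose $\kappa<\infty$ and put $\theta=\max\{\frac12,2-\kappa\}$. By Lemma~\ref{lem:key}, this value of $\theta$ is allowed in Lemma~\ref{lem:hall}. For every $\tau$, the measure $\mu_\tau/\kappa$ integrates both test rewards to at most one. So $\theta\mu_\tau/\kappa\in Q(\sT_R)$, which gives $\rho\le\kappa/\theta$.
\end{proof}

\begin{thm}\label{thm:iff}
Suppose Assumptions~\ref{ass:U} and~\ref{ass:h} hold. The following are equivalent.
\begin{enumerate}
\item[(i)] $V_*(\sT_R)=V_*(\sT)$ for every law invariant $V$.
\item[(ii)] $Q(\sT_R)=Q(\sT)$.
\item[(iii)] $v_T(f)=v(f)$ for every bounded Borel $f\ge0$.
\item[(iv)] $\kappa=1$.
\end{enumerate}
When they hold, $Q(\sT)=\{\mu:\mu(\psi)\le1,\ \mu(\phi)\le1\}$.
\end{thm}

\begin{proof}
Clearly (ii) implies (i). For the converse take $H$ to be the indicator of $Q(\sT)\setminus Q(\sT_R)$. By Theorem~\ref{thm:loss}, each of (ii), (iii) and (iv) is equivalent to $\rho=1$. When $\kappa=1$, Lemmas~\ref{lem:hall} and~\ref{lem:key} give
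\[
Q(\sT)\subset\{\mu:\mu(\psi)\le1,\ \mu(\phi)\le1\}\subset Q(\sT_R).\qedhere
\]
\end{proof}

If $\kappa=1$, then $\hat\chi_{a,b}=e_{a,b}$ on $A_-\times A_+$, since both measures solve the same two independent linear equations. The lottery which reproduces a given outcome is then explicit: use $\tau_{a,b}$ according to the measure $\eta$ in \eqref{eq:hall}, use $T_c$ according to $\nu_0$, and otherwise never stop.

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
For $x\ge1$, both $x\min\{2,2x-1\}$ and $x/\max\{\frac12,2-x\}$ are at most $1+4(x-1)$. This gives the first assertion. If $D\le1$, then $|\mu_\tau|\le1$, so $\mu_\tau/\rho\in Q(\sT_R)$ is within distance $1-1/\rho$ of $\mu_\tau$. By \eqref{eq:bounds}, $1-1/\rho\le2(\kappa-1)/\kappa$.
\end{proof}

\subsection{Examples}\label{sec:ex}

\subsubsection{Markov processes}

\begin{prop}\label{prop:markov}
Let $Y$ be a continuous time-homogeneous strong Markov process with respect to $\F$. Let $D_t=\exp(-\int_0^t\beta(Y_s)\,ds)$, where $\beta\ge0$ is Borel and locally bounded. Then $\kappa=1$.
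\end{prop}

\begin{proof}
Here $J$ is the interval of levels visited with positive probability, and almost surely $Y$ stays in $J$. For $z\in J$, let $g_z(c)=\E^c[D_{T_z}]$ be the expectation for the process started at $c$. For $c\in J\setminus\{z\}$, the strong Markov property at $T_c$ gives
\[
h(z)\big(1-p(z,c)\big)=\E[D_{T_z};T_c<T_z]=h(c)p(c,z)g_z(c).
\]
Hence $K_z\le g_z/h(z)$ on $J$. By the strong Markov property at $\tau$, $\mu_\tau(g_z)$ is the expected weight at the first visit to $z$ at or after $\tau$. This is at most $h(z)$, since $D$ is non-increasing. So $\mu_\tau(K_z)\le1$, and Fatou's lemma gives $\kappa\le1$.
\end{proof}

To recover \cite[Theorem 1]{HHZ}, take $D\equiv1$. That theorem uses the limit of the diffusion as the stopped value on $\{\tau=\infty\}$, but this makes no difference. In natural scale the limit, when it exists, is a finite endpoint of the state space. So two rules with the same $\mu_\tau$ have the same stopped law on the interior. The masses at the finite endpoints are then fixed by the total mass and, if there are two such endpoints, by the mean. If there are none, the rules admitted in \cite{HHZ} are those with $|\mu_\tau|=1$.

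\subsubsection{A process with no natural scale}

Let $X_t=\exp(B_t-t/2)$ for an $\F$-Brownian motion $B$, and write $\overline X$ and $\underline X$ for its running extrema. Let $G$ be any continuous adapted process with values in $[0,1]$, such that $(B,G)$ is independent of $U$. Take $D\equiv1$ and
\[
Y=X-G\min\{\overline X-X,\ X-\underline X\}.
\]
Then $\underline X\le Y\le X$, and $Y=X$ whenever $X$ is at a running extremum. So $Y$ and $X$ have the same first passage times, and hence the same test rewards. The bound $K_z\le g_z/h(z)$ for $X$ gives $\psi(c)\le c$ and $\phi(c)\le1$ on $J=(0,\infty)$. Since $Y\le X$ and $X$ is a positive martingale started at one, $\kappa=1$.

Thus randomized thresholds suffice however $G$ depends on the past. Yet for $G\equiv\frac12$ no continuous strictly increasing function of $Y$ is a local martingale. The exit probabilities would force such a function to be affine, whereas $\E[Y_{1\wedge\tau_{a,b}}]<1$ for $0<a<1<b<\infty$.

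\subsubsection{Absorbed processes}

With absorption at two ends and no discounting, the previous phenomenon cannot occur.

\begin{prop}\label{prop:abs}
Let $\F$ satisfy the usual conditions and let $D\equiv1$. Suppose that $l<y<r$ are finite, that $\xi=\tau_{l,r}$ is almost surely finite, that $Y$ is constant after $\xi$, and that $\pi=\Prob(Y_\xi=r)\in(0,1)$. Put $s(c)=\Prob(Y_\xi=r\mid T_c<\infty)$ for $c\in[l,r]$. Then the law of $Y_\tau$ is attained by a randomized threshold rule for every finite $\tau$ if and only if $s(Y)$ is a continuous martingale.
\end{prop}

\begin{proof}
For any $\tau$ we have $\mu_\tau\le\mu_{\tau\wedge\xi}$. So the stated property for finite $\tau$ implies $\rho=1$, and it is therefore equivalent to $\kappa=1$.

Here $J=[l,r]$. For $c\ne r$, absorption gives $p(c,r)=1$ and $1-p(r,c)=h(c)s(c)/\pi$. Thus $\psi=s/\pi$ on $J$, and similarly $\phi=(1-s)/(1-\pi)$. It follows that $\kappa=1$ if and only if $\E[s(Y_\tau)]=\pi$ for all finite $\tau$. This holds if $s(Y)$ is a continuous martingale.

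Conversely, suppose that it holds, and let $M$ be the c\`adl\`ag martingale $\Prob(Y_\xi=r\mid\sF_t)$. For finite $\tau$ and $F\in\sF_\tau$, use the stopping time equal to $\tau$ on $F$ and to $\tau\vee\xi$ off $F$. This gives $s(Y_\tau)=M_\tau$. By the optional section theorem, $s(Y)$ and $M$ are indistinguishable. So $M$ is a predictable martingale, and hence is continuous.
\end{proof}

Suppose in addition that $h$ is strictly monotone on each side of $y$. Then $s$ is strictly increasing, because $s=\pi/h$ on $[y,r]$ and $1-s=(1-\pi)/h$ on $[l,y]$. If $s(Y)$ is continuous, then $s$ maps onto $[0,1]$ and so is a homeomorphism. By the Dambis--Dubins--Schwarz theorem, within this class the conclusion of \cite[Theorem 1]{HHZ} forces $Y$ to be a time change of a regular diffusion.

\subsubsection{Non-exponential discounting}

\begin{prop}\label{prop:disc}
Let $Y_t=B_t+mt$ for an $\F$-Brownian motion $B$ and a constant $m$. Let $D$ be deterministic, right-continuous and non-increasing. Then randomized threshold rules suffice for every law invariant objective if and only if $D_t=e^{-\beta t}$ for some $\beta\ge0$.
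\end{prop}

\begin{proof}
Sufficiency follows from Proposition~\ref{prop:markov}. Suppose $\rho=1$, and note that $J=\R$. For $c,x>0$, the reward $h^{-1}1_{\{c,c+x\}}$ has threshold value one. Stopping at $T_c$ on $F\in\sF_{T_c}$, and at $T_{c+x}$ otherwise, shows that $\E[W_c-W_{c+x};F]\le0$. Both variables have mean one, so $\E[W_{c+x}\mid\sF_{T_c}]=W_c$. Since $T_c$ has a positive density on $(0,\infty)$,
\[
\E[D_{t+T_x}]=D_t\,\frac{h(c+x)}{h(c)}\qquad\text{for almost every }t>0.
\]
Letting $t\downarrow0$ gives $h(c+x)=h(c)h(x)$. As $h$ is monotone on $(0,\infty)$, we have $h(x)=e^{-\gamma x}$ there for some $\gamma$. Inserting the density of $T_x$,
\[
\int_0^\infty D_t\,e^{-m^2t/2}\,\frac{x}{\sqrt{2\pi t^3}}\,e^{-x^2/(2t)}\,dt=e^{-(\gamma+m)x},\qquad x>0.
\]
The left side is at most one, so $\gamma+m\ge0$. The same identity therefore holds with $e^{-(\gamma+m)^2t/2}$ in place of $D_te^{-m^2t/2}$. Uniqueness of Laplace transforms in the variable $1/t$, together with right-continuity, shows that these two functions agree. So $D$ is an exponential, and its rate is non-negative because $D$ is non-increasing.
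\end{proof}

\section{Optimality of the bounds}

\begin{prop}\label{prop:sharp}
For every $R\in[1,\infty)$ there is a pair $(Y,D)$ with $\rho=R$ and equality in the first bound of \eqref{eq:bounds}. There is also a pair with $\kappa=R$ and equality in the second. Both pairs satisfy Assumptions~\ref{ass:U} and~\ref{ass:h}.
\end{prop}

\begin{proof}
The case $R=1$ follows from Proposition~\ref{prop:markov}, so let $R>1$.

Both examples are built from a finite tree whose nodes carry labels $(\text{level},\text{mass})$, with root $(0,1)$. A branch is chosen by fair coin tosses, independently of $U$. The process $Y$ rests at the level of the $n$th node during $[2n,2n+1]$. The next node is revealed at time $2n+1$, and $Y$ then moves linearly to its level. After the last node $Y$ is constant. The weight $D$ vanishes except at the times $2n$, when it equals the mass of the current node divided by the probability of reaching that node.

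For such a model $v(f)$ is found by backward induction. The value of a node is the larger of $\text{mass}\times f(\text{level})$ and the sum of the values of its children.

\emph{The second bound.}
Put $q=\max\{\frac12,2-R\}$ and $m=R-1+q\ge1$. The root has two children $(\epsilon,q)$, for $\epsilon=\pm1$. The node $(\epsilon,q)$ has two children, $(-\epsilon,1-q)$ and $(\epsilon,m)$. The first is a leaf, and the second has the single child $(2\epsilon,1)$.

Then $J=\{0,\pm1,\pm2\}$ and $h=1$ on $J$. A path which reaches $2$ never visits a negative level, so $\psi=1_{\{0,1,2\}}$ on $J$. Backward induction gives $v(\psi)=m+1-q=R$, and $\kappa=R$ by symmetry. For $f=1_{\{-1,1\}}$ we have $v_T(f)=2q$ and $v(f)=2(m+1-q)=2R$. Hence $\rho\ge R/q$, and the second bound is an equality.

\emph{The first bound.}
Put $q=\min\{1,R-\frac12\}$ and $g=1/q-1\in[0,1)$. Let $x,x'$ solve
\[
x+gx'=R-\tfrac12,\qquad gx+x'=\tfrac12.
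\]
They are non-negative, because $g(R-\frac12)\le\frac12$ and $g/2\le R-\frac12$. Adding the equations gives $x+x'=qR$. For each $\epsilon=\pm1$, attach to the root the chain
\[
(\epsilon,q)\ \to\ (-\epsilon,1-q)\ \to\ (2,\tfrac12),
\]
and give its last node the two children $(\epsilon,x)$ and $(-\epsilon,x')$.

Then $J=\{-1,0,1,2\}$ and $h=1$ on $J$. All the other levels of $J$ are visited before $2$, so $\psi=1$ on $J$. Stopping at the leaves gives
\[
\kappa\ge2(x+x')=R\min\{2,2R-1\}.
\]
Now suppose $v_T(f)\le1$. Then $f\le1$ on $J$ and $f(1)+f(-1)\le1/q=1+g$. Let $f^*$ equal $g$ at $-1$ and one on the rest of $J$. On $J$, the reward $f$ is dominated by a convex combination of $f^*$ and the reward obtained by exchanging its values at $\pm1$. The map $v$ is monotone, convex and invariant under this exchange, so
\[
v(f)\le v(f^*)=\max\{q,(1-q)g,\tfrac12,x+gx'\}+\max\{qg,1-q,\tfrac12,gx+x'\}=R.
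\]
Thus $\rho\le R$. Together with the lower bound on $\kappa$ and Theorem~\ref{thm:loss}, this forces $\rho=R$ and equality in the first bound.
\end{proof}

Taking $R=\frac32$ shows that neither of the constants $\frac14$ and $4$ in Corollary~\ref{cor:lip} can be improved.

\section{Discussion}

Whether thresholds suffice is a question about all stopping rules and all preferences over their outcomes. For continuous processes on the line it reduces to two classical problems, whose rewards are computed from first passage data. An upper bound on their values, for instance from dominating supermartingales, gives a guarantee which is uniform over rewards. A rule which earns more than one in either problem proves that thresholds lose something, and by \eqref{eq:bounds} it gives a lower bound on the worst-case loss.

The results have three limits. First, necessity refers to the class of all law invariant objectives. A particular objective may be maximized by a threshold rule even when $\kappa>1$. Second, the examples in Proposition~\ref{prop:sharp} use weights which are not monotone in time. The bounds are valid for discount factors, but we do not claim that they are optimal in that smaller class. Third, the two-reward criterion uses continuity of paths. The appendix gives an exact criterion for jump processes on a countable space, with one test reward for each state, but no analogue of \eqref{eq:bounds}.

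\appendix
\section{Extension to countable state spaces}

Let $Y$ be an adapted process in a countable set $E$, started at $y$, whose paths are right-continuous step functions with finitely many jumps in bounded time intervals. This includes processes in discrete time. Keep Assumption~\ref{ass:U}, and suppose that $D$ is non-increasing. For $A\subset E$ let $T_A$ be the first entry time of $A$. A \emph{randomized hitting rule} is $T_A$ for a random set $A$ determined by $U$. Define $h$, $J$, $W_c$, $p$, $k$ and $K_z$ as in Section~\ref{sec:spec}.

\begin{thm}
In this setting, every $\mu_\tau$ is the outcome of a randomized hitting rule if and only if $v(K_z)=1$ for all $z\in J$.
\end{thm}

\begin{proof}
Monotonicity of $D$ has three consequences. First, $\mu_\tau(\{c\})\le h(c)$, so all outcomes are carried by $J$. Second, for distinct $c,z\in J$,
\[
\max\{h(c),h(z)\}\le\E[D_{T_c\wedge T_z}]=h(c)p(c,z)+h(z)p(z,c).
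\]
So $p(c,z)+p(z,c)\ge1$, and equality always holds in \eqref{eq:k}. Third, $h(z)(1-p(z,c))\le h(c)p(c,z)$, so $K_z\le K_z(z)$ on $J$.

By \eqref{eq:k}, every hitting rule earns at most one from $K_z1_{\{c,z\}}$. Hence either of the two conditions in the theorem implies $v(K_z1_{\{c,z\}})\le1$. Let $F\in\sF_{T_c}$ be contained in $\{T_c<T_z\}$. Stopping at $T_c$ on $F$, and at $T_z$ otherwise, gives
\[
\E[k(c,z)W_c-W_z;F]\le0.
\]
Equality holds for $F=\{T_c<T_z\}$, and therefore for every such $F$. Given $A\ni z$, sum over the events $F=\{T_A=T_c<\infty\}$ with $c\in A\setminus\{z\}$. States $c\notin J$ contribute nothing, since $D$ vanishes from $T_c$ onwards. Under either condition we obtain
\begin{equation}\label{eq:bal}
\mu_{T_A}(K_z)=1\qquad(z\in A\cap J).
\end{equation}

Suppose that randomized hitting rules attain every outcome. For any $A$, the inequality $K_z\le K_z(z)$ and monotonicity of $D$ give $\mu_{T_A}(K_z)\le\mu_{T_{A\cup\{z\}}}(K_z)=1$. Mixing gives $v(K_z)\le1$, and $T_z$ attains one.

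For the converse we use the peeling argument behind the chain rule of Lov\'asz and Winkler \cite{LW}. We claim that if $\mu$ has finite support $A\subset J$, $t\ge0$, and $\mu(K_z)\le t$ for all $z\in A$, then $\mu$ is a mixture of hitting outcomes with total coefficient at most $t$. This is clear if $A$ is empty. Otherwise $\mu_{T_A}\ne0$ by \eqref{eq:bal}. Let $\lambda$ be maximal with $\lambda\mu_{T_A}\le\mu$. The difference $\mu'=\mu-\lambda\mu_{T_A}$ has smaller support, and $0\le\mu'(K_z)\le t-\lambda$ for $z\in A$. The claim follows by induction.

Apply the claim with $t=1$ to the restrictions of $\mu_\tau$ to finite sets increasing to $E$, giving any unused probability to $A=\emptyset$. The resulting lotteries on the compact space $\{0,1\}^E$ have a weakly convergent subsequence. For each $c$, the map $A\mapsto\mu_{T_A}(\{c\})$ is continuous by dominated convergence, since a path visits only finitely many states up to a finite $T_c$. The limiting lottery therefore has outcome $\mu_\tau$.
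\end{proof}

\end{document}
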